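# Labels, Actions, and the Sample Complexity of Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor is one forecast that lets every user in a class compete with the best benchmark for their own loss. Rivkin, Okoroafor, and Kim [ROK26] determined its sample complexity for Lipschitz losses when an action is a distribution over the $K$ labels. In that setting, one parameter counts both labels and action coordinates. We separate the two. With $K$ labels, actions in $[0,1]^m$, and responses that are $\varepsilon$-optimal under the forecast, the sample complexity is

$$\widetilde\Theta\Big(\varepsilon^{-\max\{m,\;2+\alpha\}}\Big),\qquad \alpha=\sum_{i=1}^{K-2}2^{-\lceil i/m\rceil}.$$

For scalar actions the exponent is $3-2^{2-K}$. The case $m=K-1$ is the rate of [ROK26].

The upper bound comes from a general theorem. For *every* class of bounded losses, a weighted shattering dimension of its Bayes risks characterizes the sample complexity of loss outcome indistinguishability, up to logarithmic factors in sample size and accuracy.

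We also compare approximate and exact best responses. The rate is the same for $m\le2$. For $m\ge4$ and sufficiently many labels, exact best responses require polynomially more samples.

## 1 Introduction

In omniprediction [Gop+22], a learner publishes a forecast $p(x)\in\Delta_K$ of a label $y\in\mathcal Y=\{0,\dots,K-1\}$. Each user has a loss $\ell:\mathcal A\times\mathcal Y\to[-1,1]$ and acts as though the forecast were correct. An *$\eta$-response* for $\ell$ assigns to each forecast a possibly randomized action whose expected loss under that forecast is within $\eta$ of the minimum. We write $w_\ell(p)\in[-1,1]^K$ for the loss vector of this action.

**Definition 1.1 (Omniprediction error).** For a loss class $\mathcal L$, benchmarks $\mathcal H$, a possibly randomized predictor $p$, and responses $w=(w_\ell)_{\ell\in\mathcal L}$, let

$$\mathrm{OmniReg}(p,w)=\sup_{\ell\in\mathcal L,\,h\in\mathcal H}\mathbb E\big[w_\ell(p(x))_y-\ell(h(x),y)\big].$$

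The original definition [Gop+22] permits any post-processing, while [ROK26] requires $\eta=0$. We study both $\eta=\varepsilon$, where decisions are optimized to the accuracy of the guarantee, and $\eta=0$.

The standard route to omniprediction is *loss outcome indistinguishability*, or Loss OI [Gop+23]. It combines multiaccuracy against tests derived from the benchmarks with *Decision OI*, which asks that each user's forecast loss match their realized loss. For binary labels, this route costs essentially no more than minimizing one loss [OKK25]. For Lipschitz losses on $\mathcal A=\Delta_K$, [ROK26] proved that omniprediction has exponent $\max\{K-1,(K+2)/2\}$.

However, the $\varepsilon^{-(K-1)}$ lower bound of [ROK26] uses only two of the labels. It reflects the dimension of the action space. A user who chooses a price or a dose has a scalar action, however many outcomes are possible.

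**Our Question.** Which property of a loss class determines the cost of Loss OI? In particular, how much of the cost of multi-class omniprediction is due to the labels?

### 1.1 Main Results

**Every loss class.** We introduce the *decision dimension* $\mathrm{dec}_\varepsilon(\mathcal L)$ in Definition 2.1. It depends only on the Bayes risks of the losses.

Let $n_{\mathrm{OI}}(\mathcal L,N,\varepsilon)$ be the minimax number of samples needed to output a predictor and $\varepsilon$-responses whose Decision OI and multiaccuracy errors have expected sum at most $\varepsilon$. The worst case is over distributions and families of $N$ multiaccuracy tests.

**Theorem 1.2 (Sample Complexity of Loss OI).** *Fix $K\ge2$ and let $\Lambda=C_K\log(1/\varepsilon)$. For every class $\mathcal L$ of bounded losses,*

$$\Omega\Big(\mathrm{dec}_{\varepsilon\Lambda}(\mathcal L)+\frac{\log 2N}{\varepsilon^2}\Big)\le n_{\mathrm{OI}}(\mathcal L,N,\varepsilon)\le\widetilde O\Big(\mathrm{dec}_{\varepsilon/\Lambda^2}(\mathcal L)+\frac{\log 2N}{\varepsilon^2}\Big).$$

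*The hidden factors do not depend on $\mathcal L$.*

Our upper bounds use responses fixed in advance, depending only on $\mathcal L$ and $\varepsilon$. Our lower bounds allow the learner to choose the responses after seeing the data.

**Lipschitz omnipredictors.** Let $\mathcal L_m$ be the class of losses $[0,1]^m\times\mathcal Y\to[-1,1]$ that are 1-Lipschitz in the action. Put

$$\alpha_m(d)=\sum_{i=1}^d2^{-\lceil i/m\rceil},\qquad \alpha=\alpha_m(K-2).$$

**Theorem 1.3 (Labels and Actions).** *Fix $m\ge1$ and $K\ge2$. The minimax number of samples for expected omniprediction error $\varepsilon$, with respect to $\mathcal L_m$ and $N$ benchmarks and using $\varepsilon$-responses, is*

$$\widetilde\Theta\Big(\varepsilon^{-\max\{m,\,2+\alpha\}}+\frac{\log 2N}{\varepsilon^2}\Big).$$

| Exponent | $K=2$ | $3$ | $4$ | $5$ | $6$ | $K\to\infty$ |
|---|---|---|---|---|---|---|
| $m=1$ | 2 | 5/2 | 11/4 | 23/8 | 47/16 | 3 |
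| $m=2$ | 2 | 5/2 | 3 | 13/4 | 7/2 | 4 |
| $m=3$ | 3 | 3 | 3 | 7/2 | 15/4 | 5 |

After the first two labels, the next $m$ labels each add $1/2$ to $\alpha$, the following $m$ each add $1/4$, and so on.

**Exact best responses.**

**Theorem 1.4 (The Price of Exact Best Responses).** *Suppose that $0$-responses are required.*

*(a) $\widetilde O(\varepsilon^{-\max\{2,m\}-\alpha}+\varepsilon^{-2}\log 2N)$ samples suffice. The rate of Theorem 1.3 remains tight if $m\le2$ or $m\ge K-1$.*

*(b) If $d=K-2\ge2m$, then $\Omega(\varepsilon^{1-2md/(d+2m)})$ samples are necessary, already for $K$ benchmarks.*

For $m\ge2$, as $K$ grows, the exponent for exact responses is therefore asymptotically between $2m-1$ and $2m$. The exponent for $\varepsilon$-responses stays below $m+2$.

We do not determine the exact-response exponent for $3\le m\le K-2$. All results are statistical, and we make no claim of computational efficiency.

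**Organization of Manuscript.** Section 2 defines the decision dimension. Sections 3 and 4 prove the upper and lower bounds. Appendix A proves the geometric lemma behind the exponent.

### 1.2 Technical Overview of Contributions

#### 1.2.1 The algorithm

A response is an approximate supergradient of a Bayes risk. We construct it in stages, making it valid on neighborhoods of doubling radius. At each stage, Helly's theorem turns any obstruction to a common choice into a small witness for the decision dimension. Counting shattered families of witnesses then bounds the number of choices.

For $\mathcal L_m$, the main task is to count the actions that are needed along a kink of a Bayes risk. Each action has a cell in prediction space and a polar cell in gradient space. If the polar cells are large, few fit near an $m$-dimensional set. If they are small, the prediction cells are large, and a slice of codimension $m$ meets many of them. This gives

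$$\alpha_m(d)=\tfrac12\big(m+\alpha_m(d-m)\big).$$

The kink may be curved and nonsmooth, so we use a barrier function to preserve it under slicing.

#### 1.2.2 Lower bounds

For a general class, we choose a random loss that is *independent of the sample* but correlated with the true distribution. Decision OI forces the predictor to be pessimistic about this loss, while one fixed multiaccuracy test prevents pessimism.

For $\mathcal L_m$, we store many label probabilities in the digits of each action coordinate. We then add the decoy actions of [ROK26].

### 1.3 Related Works

**Multi-class omniprediction.** The closest work is [ROK26], which improved on [HTY26]. We use its smoothing rule, its decoy construction, and its sign-decoding lemma. Its methods give the upper exponent $\max\{m,K-1,(K+2)/2\}$ for $\mathcal L_m$.

Discretizing the actions gives the upper exponent $m+2$, by the finite-action approach of [Zha+21; RS24; Riv+26]. Theorem 1.3 improves both bounds whenever $K\ge4$ and $m<K-2$.

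**Sample complexity of indistinguishability.** Hu, Peale, and Reingold [HPR22] study tests that do not see the prediction. Rates for binary calibrated multiaccuracy appear in [GT26; LNR26], and [ROK26] gives a lower bound for proper calibration with one multiaccuracy test. Theorem 1.2 treats each loss class individually.

**Techniques.** Counting shattered sets to disambiguate a class is due to [AHHM21]. Our forecaster combines defensive forecasting [VTS05] with the update of [CMS07]. The base case in Appendix A is the argument of [Dud74; BI75], and polar volumes are used in polytope approximation by [AFM23]. Our barrier is a discrete analogue of the universal barrier [NN94], analyzed by a determinant exchange as in [AK08].

## 2 Preliminaries

Constants may depend on $K$ and $m$, and $\varepsilon$ is sufficiently small. We write $\lesssim$ for inequality up to a constant and $|\cdot|$ for the Euclidean norm. The notation $\widetilde O$ hides powers of the logarithm of the inverse accuracy.

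### 2.1 Omniprediction and Loss OI

We assume that each loss has a compact set of loss vectors, and write $C_\ell\subseteq[-1,1]^K$ for its convex hull. The *Bayes risk*

$$L_\ell(p)=\min_{v\in C_\ell}\langle v,p\rangle$$

is concave and 1-Lipschitz in $\ell_1$. An $\eta$-response satisfies $w_\ell(p)\in C_\ell$ and $\langle w_\ell(p),p\rangle\le L_\ell(p)+\eta$.

For a class $\mathcal G$ of tests $\mathcal X\to[-1,1]^K$, define

$$\mathrm{DecOI}=\sup_{\ell\in\mathcal L}\big|\mathbb E\langle w_\ell(p(x)),e_y-p(x)\rangle\big|,\qquad \mathrm{MA}_{\mathcal G}=\sup_{g\in\mathcal G}\big|\mathbb E\langle g(x),e_y-p(x)\rangle\big|.$$

Let $\mathcal L\circ\mathcal H$ consist of the tests $x\mapsto\ell(h(x),\cdot)$. Since $\langle w_\ell(p),p\rangle\le\langle\ell(h(x),\cdot),p\rangle+\eta$, we have

$$\mathrm{OmniReg}\le\mathrm{DecOI}+\mathrm{MA}_{\mathcal L\circ\mathcal H}+\eta.\tag{2.1}$$

### 2.2 The decision dimension

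**Definition 2.1 (Decision dimension).** Let $0<r\le1$. An *$r$-split* consists of at most $K+1$ points $z_a\in\Delta_K$, probability weights $\pi_a$, and real thresholds $\theta_a$. Its center $q=\sum_a\pi_az_a$ must satisfy

$$|z_{a,y}-q_y|\le\min\{r\sqrt{q_y},\,q_y\}\qquad\text{for all }a,y.$$

Its *gain* is $\sum_a\pi_a\theta_a$.

The class $\mathcal L$ *shatters* a sequence of $M$ splits if, for every pattern $(a_1,\dots,a_M)$, some $\ell\in\mathcal L$ satisfies

$$L_\ell(z_{i,a_i})-L_\ell(q_i)\ge\theta_{i,a_i}\qquad(i\le M).$$

We let $\mathrm{dec}_\varepsilon(\mathcal L)$ be the supremum of $M/r^2$ over all $r$ and all shattered sequences of $r$-splits, each of gain at least $\varepsilon$.

For a fixed loss, concavity says that learning which $z_a$ is true cannot raise the average Bayes risk. Shattering says that it does rise when the loss may depend on the answers. The weight $r^{-2}$ is the sample size at which the points of a split can begin to be distinguished.

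Call a set $\mathcal F$ of concave functions a *$(\delta,\gamma)$-cover* of $\mathcal L$ if every $\ell\in\mathcal L$ has an $F\in\mathcal F$ with

$$\big|(L_\ell-F)(p)-(L_\ell-F)(q)\big|\le\delta+\gamma|p-q|\qquad(p,q\in\Delta_K).$$

**Lemma 2.2.** *If $\mathcal F$ is a $(\delta,\gamma)$-cover and $\delta+\gamma r<\varepsilon$, then every shattered sequence of $r$-splits of gain at least $\varepsilon$ has length at most $(K+1)\log|\mathcal F|$.*

*Proof.* Fix $F$. By concavity, each split has an index $a$ with $F(z_a)-F(q)\le\theta_a-\varepsilon$. Since $|z_a-q|\le r$, no loss covered by $F$ realizes this index. Thus $F$ accounts for at most a $(1-\frac1{K+1})^M$ fraction of the patterns. ∎

## 3 Upper bounds

### 3.1 Main results

Let $\mathcal N(\mathcal G,u)$ denote the covering number in the uniform norm, and put

$$\mathrm{ent}_\varepsilon(\mathcal G)=\sup_{\varepsilon\le u\le1}(u/\varepsilon)^2\log\big(2\mathcal N(\mathcal G,u)\big).$$

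**Theorem 3.1 (General bounded losses).** *Every $\mathcal L$ has $O(\varepsilon\log(1/\varepsilon))$-responses with the following property. For every $\mathcal G$, there is a learner that uses $\widetilde O(\mathrm{dec}_\varepsilon(\mathcal L)+\mathrm{ent}_\varepsilon(\mathcal G))$ samples and achieves*

$$\mathbb E[\mathrm{DecOI}+\mathrm{MA}_{\mathcal G}]\lesssim\varepsilon\log^2(1/\varepsilon).$$

Rescaling $\varepsilon$ gives the upper bound of Theorem 1.2. For Lipschitz losses we also need the following.

**Proposition 3.2 (Covering the Bayes risks).** *For $0<\delta\le\gamma\le1$, the class $\mathcal L_m$ has a $(\delta,\gamma)$-cover of logarithmic size*

$$\widetilde O\big(\delta^{-\alpha}\min\{\gamma^{-2},\gamma^{-(m-\alpha)}\}\big).$$

### 3.2 Learning finite families of tests

Fix an $\varepsilon^2$-net $G$ of $\Delta_K$ in $\ell_1$, of size $\varepsilon^{-O(1)}$. For a test $t:\mathcal X\times G\to\mathbb R^K$ and a prediction $q$, write $X_t=\langle t(x,q),e_y-q\rangle$.

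**Lemma 3.3.** *Let $\mathcal T_1,\dots,\mathcal T_s$ be finite families of tests with $\|t\|_\infty\le1/4$. From $n$ samples one can learn a randomized $G$-valued predictor such that, with probability at least $1-\varepsilon$,*

$$|\mathbb EX_t|\le2\,\mathbb EX_t^2+\frac{2\log(2s|\mathcal T_j|/\varepsilon)}n+\varepsilon^2\qquad\text{for all }j\text{ and }t\in\mathcal T_j.$$

*Proof.* Give each $t\in\mathcal T_j$, and its negative, initial weight $1/(2s|\mathcal T_j|)$. In round $i$, let $\bar t$ be the weighted average test. For each $x$, the minimax theorem gives a distribution $P_i(x)$ on $G$ with

$$\mathbb E_{q\sim P_i(x)}\langle\bar t(x,q),e_y-q\rangle\le\varepsilon^2\qquad\text{for every }y.$$

Indeed, against a known label distribution, its nearest point in $G$ achieves this bound.

After observing $(x_i,y_i)$, multiply the weight of $t$ by $1+Y_{t,i}$, where $Y_{t,i}$ is the average of $X_t$ over $q\sim P_i(x_i)$. The total weight grows by a factor of at most $1+\varepsilon^2$. Hence

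$$\sum_i\log(1+Y_{t,i})\le\log(2s|\mathcal T_j|)+n\varepsilon^2.$$

For $|Y|\le1/2$ we have $(1+Y)^{-1}\le1-Y+2Y^2$. Writing $\mathbb E_i$ for expectation given the earlier rounds, it follows that

$$\prod_i\frac{\exp(\mathbb E_iY_{t,i}-2\mathbb E_iY_{t,i}^2)}{1+Y_{t,i}}$$

has expectation at most one. Apply Markov's inequality and a union bound, and combine with the previous display. The output predictor draws $i$ uniformly and then draws from $P_i(x)$. Jensen's inequality bounds the average of $\mathbb E_iY_{t,i}^2$ by $\mathbb EX_t^2$. ∎

**Chaining.** Let $\mathcal G$ be a uniformly bounded class of tests. Up to uniform error $\varepsilon$, each member is a sum of one piece for each dyadic scale $u\in[\varepsilon,1]$, obtained from successive covers. The piece at scale $u$ has norm $O(u)$ and belongs to a family of size at most $\mathcal N(\mathcal G,u)^2$.

Multiply this family by $c\varepsilon/u^2$ and include it in Lemma 3.3. We will always have $s=O(\log(1/\varepsilon))$. If $n\ge\mathrm{ent}_\varepsilon(\mathcal G)\log(1/\varepsilon)$, each scaled piece has correlation $O(\varepsilon^2/u^2)$. Undoing the scaling and summing gives

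$$\sup_{g\in\mathcal G}|\mathbb EX_g|\lesssim\varepsilon\log(1/\varepsilon).\tag{3.1}$$

### 3.3 Choosing the responses

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j\le J$, put $r_j=2^{j-J}$ and $\eta_j=(K+4j)\varepsilon$. Define

$$U_j(q)=\Big\{\zeta:\ \sum_y\zeta_y=0,\ |\zeta_y|\le\tfrac14\min\{r_j\sqrt{q_y},q_y\}\Big\},\qquad\|f\|_{j,q}=\max_{\zeta\in U_j(q)}\langle f,\zeta\rangle.$$

**Lemma 3.4 (Successive approximations).** *There are $\eta_J$-responses that decompose on $G$ as $w_\ell=\sum_{j=0}^Jb_j^\ell$, where $\|b^\ell_j\|_\infty\le2$ and $\|b_j^\ell(q)\|_{j,q}\le\eta_J$. For $j<J$,*

$$\log\big|\{b_j^\ell:\ell\in\mathcal L\}\big|\lesssim r_j^2\,\mathrm{dec}_\varepsilon(\mathcal L)\log^2(1/\varepsilon).$$

*Proof.* We construct functions $f_j^\ell:G\to[-1,1]^K$ satisfying

$$L_\ell(q+\zeta)-L_\ell(q)\le\langle f_j^\ell(q),\zeta\rangle+\eta_j\qquad(\zeta\in U_j(q)).\tag{3.2}$$

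By the minimax theorem over $U_j(q)\times C_\ell$, this implies that some $v\in C_\ell$ has

$$\langle v,q\rangle-L_\ell(q)+\|v-f_j^\ell(q)\|_{j,q}\le\eta_j.\tag{3.3}$$

The choice $f_0^\ell=0$ satisfies (3.2). For the inductive step, fix a function $f$ and let $\mathcal V=\{\ell:f_j^\ell=f\}$. Put

$$\mathcal K(q)=\{f'\in[-1,1]^K:\|f'-f(q)\|_{j,q}\le\eta_j\}.$$

By (3.3), for every $\ell\in\mathcal V$ and $q\in G$ there is a $v\in\mathcal K(q)$ with

$$L_\ell(p)-L_\ell(q)\le\langle v,p-q\rangle+\eta_j\qquad(p\in\Delta_K).\tag{3.4}$$

*Conflicts give splits.* An *event* is a triple $A=(q,\zeta,\theta)$, where $q\in G$, $\zeta$ belongs to a fixed $\varepsilon$-net of $U_{j+1}(q)$ in $\ell_1$, and $\theta\in\varepsilon\mathbb Z\cap[-2,2]$. Write $\ell\in A$ if $L_\ell(q+\zeta)-L_\ell(q)\ge\theta$. A vector $f'$ *explains* $A$ if

$$\langle f',\zeta\rangle\ge\theta-\eta_j-\varepsilon.$$

A *conflict* is a set of at most $K+1$ events at one $q$ that no single vector in $\mathcal K(q)$ explains. There are $\varepsilon^{-O(1)}$ events and conflicts.

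For a conflict $\{(q,\zeta_a,\theta_a)\}$, the minimax theorem gives probability weights $\pi_a$ such that

$$\sum_a\pi_a\theta_a>H+\eta_j+\varepsilon,\qquad\text{where }\bar\zeta=\sum_a\pi_a\zeta_a,\quad H=\max_{f'\in\mathcal K(q)}\langle f',\bar\zeta\rangle.$$

Take points $z_a=q+\zeta_a$ and thresholds $\theta_a-H-\eta_j$. Their center is $q+\bar\zeta$, which is at least $3q/4$ in each coordinate. They therefore form an $r_{j+1}$-split of gain at least $\varepsilon$. By (3.4) at $p=q+\bar\zeta$, any $\ell\in\mathcal V$ in the $a$-th event realizes index $a$ of this split.

Say that $\mathcal W\subseteq\mathcal V$ shatters a multiset of conflicts if every choice of one event from each occurrence is satisfied by some $\ell\in\mathcal W$. Such a multiset has size at most $r_{j+1}^2\mathrm{dec}_\varepsilon(\mathcal L)$. Let $\Phi(\mathcal W)$ count the shattered multisets, including the empty one when $\mathcal W\ne\emptyset$. Then

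$$\log\Phi(\mathcal V)\lesssim r_{j+1}^2\,\mathrm{dec}_\varepsilon(\mathcal L)\log(1/\varepsilon).$$

*Heavy events are compatible.* Call $A$ *heavy* for a nonempty $\mathcal W$ if

$$\Phi(\mathcal W\cap A)>\big(1-(K+1)^{-2}\big)\Phi(\mathcal W).$$

Suppose that a conflict $c$ consists of heavy events. Then more than a $K/(K+1)$ fraction of the multisets shattered by $\mathcal W$ are shattered by $\mathcal W\cap A$ for every $A\in c$. Each of these remains shattered by $\mathcal W$ after adding a copy of $c$.

On the other hand, no shattered multiset contains $K+1$ copies of $c$. Otherwise one loss would lie in every event of $c$, and its vector $v$ from (3.4) would explain them all. Group the shattered multisets by their part outside $c$. Each group has at most $K+1$ members, and its largest member cannot be extended by $c$. This is a contradiction.

By Helly's theorem in $\mathbb R^K$, there is therefore a vector $f_{\mathcal W}(q)\in\mathcal K(q)$ that explains every heavy event at $q$. Fix one for each $\mathcal W$ and $q$.

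*The next approximation.* Given $\ell\in\mathcal V$, start with $\mathcal W=\mathcal V$. While $\ell$ lies in an event $A$ that $f_{\mathcal W}$ does not explain, replace $\mathcal W$ by $\mathcal W\cap A$. Such an event is not heavy, so there are at most $(K+1)^2\log\Phi(\mathcal V)$ steps.

Let $f_{j+1}^\ell$ be the final $f_{\mathcal W}$. Rounding $\zeta$ and $\theta$ costs $3\varepsilon$, so (3.2) holds with $\eta_{j+1}=\eta_j+4\varepsilon$.

This function is determined by $f$ and the sequence of events. Each stage therefore adds $O(r_{j+1}^2\mathrm{dec}_\varepsilon(\mathcal L)\log^2(1/\varepsilon))$ to the logarithm of the number of chains $(f_0^\ell,\dots,f_{j+1}^\ell)$. These increments form a geometric series.

Finally, take $w_\ell(q)$ to be the vector in (3.3) for $j=J$, and use exact best responses outside $G$. Set $b_j^\ell=f_{j+1}^\ell-f_j^\ell$, where $f_{J+1}^\ell=w_\ell$. ∎

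### 3.4 Combining the tests

*Proof of Theorem 3.1.* Write $\eta=\eta_J$. We apply Lemma 3.3 to the chaining families for $\mathcal G$, which give (3.1), and to two further kinds of tests.

The first kind controls labels that are forecast to be rare. Let $\psi_\kappa(q)_y=\min\{1,\kappa/q_y\}$, so that $\langle\psi_\kappa(q),q\rangle\le K\kappa$. Include the singleton test $t=\psi_\kappa/8$ for each $\kappa\in\{\eta,r_0^2,\dots,r_J^2\}$. It satisfies $64X_t^2\le\psi_\kappa(q)_y+K\kappa$. Since $\kappa\ge\varepsilon^2/4$, Lemma 3.3 with $n\ge\varepsilon^{-2}\log(1/\varepsilon)$ rearranges to

$$\mathbb E\,\psi_\kappa(q)_y\lesssim\kappa.\tag{3.5}$$

Now take $b=b_j^\ell(q)$. Let $y_\star$ maximize $q_y$, and subtract $b_{y_\star}$ from every coordinate. This leaves $X_b$ unchanged. Testing the seminorm on multiples of $e_y-e_{y_\star}$ gives

$$|b_y|\le4\min\Big\{1,\ \frac{\eta}{\min\{r_j\sqrt{q_y},q_y\}}\Big\}.$$

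Write $b=b'+b''$, where $b'$ keeps the coordinates with $q_y>r_j^2$. Then $|b''_y|\le4\psi_\eta(q)_y$, so (3.5) gives $|\mathbb EX_{b''}|\lesssim\eta$. For $j=J$ we have $b'=0$.

For $j<J$, include the family of tests $t=r_j^2b'/(16\eta)$. They satisfy $t_y^2\le\psi_{r_j^2}(q)_y/16$, so $\mathbb EX_t^2\lesssim r_j^2$ by (3.5). Suppose that

$$n\ge\mathrm{dec}_\varepsilon(\mathcal L)\log^2(1/\varepsilon)+\varepsilon^{-2}\log(1/\varepsilon).$$

Lemmas 3.3 and 3.4 then give $|\mathbb EX_t|\lesssim r_j^2$, that is, $|\mathbb EX_{b'}|\lesssim\eta$.

Summing over $j$ gives $\mathrm{DecOI}\lesssim J\eta$. The failure event contributes $O(\varepsilon)$ to the expectation. ∎

### 3.5 Lipschitz losses

A *$(\delta,\gamma)$-configuration* in $\mathbb R^{d+1}$ is a finite family of points $p_i$, affine functions $f_i$ with gradients $v_i$, and vectors $u_i$ with $\|u_i\|_\infty=\gamma$. We require, for all $i\ne j$,

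$$D_{ij}:=f_j(p_j)-f_i(p_j)\ge\delta,\qquad\langle u_i,p_j-p_i\rangle\le D_{ij}.$$

The first condition says that each function wins at its own point. The second says that it can be tilted about that point without overtaking the winner at any other point, as happens at a kink.

The configuration is *$B$-bounded* if $|p_i|,|v_i|\le B$ and all $v_i$ lie in one $B$-Lipschitz image of $[0,1]^m$.

**Lemma 3.5 (Actions along a kink).** *For $d\ge0$ and $0<\delta,\gamma\le1$, a $B$-bounded $(\delta,\gamma)$-configuration in $\mathbb R^{d+1}$ has size at most*

$$C_{B,d,m}\,\gamma^{-2}\delta^{-\alpha_m(d)}\log^2(2/\delta).$$

The proof is in Appendix A.

*Proof of Proposition 3.2.* Use the coordinates $p_1,\dots,p_{K-1}$, so that $d=K-2$. Fix $\ell\in\mathcal L_m$. Write $f_a(p)=-\mathbb E_{y\sim p}\ell(a,y)$, with gradient $v_a$, and let $\phi=\max_af_a=-L_\ell$.

For $\tau\in\{\delta,2\delta,4\delta,\dots\}\cap(0,2]$, let $P_\tau$ be the set of forecasts at which two $2\tau$-optimal actions have gradients more than $\gamma$ apart. Take a $c\tau$-net inside $P_\tau$, of size $\delta^{-O(1)}$, and choose a best response at each net point. A net point *serves* every net point at which its chosen action is $\tau/2$-optimal.

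Consider net points $p_i$, none of which serves another. Their chosen actions satisfy $D_{ij}\ge\tau/2$. At each $p_i$, some $2\tau$-optimal action $a$ has $|v_a-v_i|>\gamma/2$, and

$$\langle v_a-v_i,p_j-p_i\rangle\le D_{ij}+2\tau\le5D_{ij}.$$

So these points form a $(\tau/2,c\gamma)$-configuration. By Lemma 3.5, there are $\widetilde O(\gamma^{-2}\delta^{-\alpha})$ of them.

For a second bound, split the action cube into $O(\gamma^{-m})$ cubes of side at most $\gamma$. Within one cube, subtract its central action's affine function from every $f_i$ and divide by $\gamma$. This gives an $O(1)$-bounded $(\delta/(2\gamma),c)$-configuration. The total is therefore also $\widetilde O(\gamma^{-m}(\delta/\gamma)^{-\alpha})$. Let $M$ be the smaller bound.

By Turán's theorem, every subset of the net contains a point that serves at least a $1/(2M)$ fraction of it. Greedy selection gives $\widetilde O(M)$ actions, one of which is $\tau$-optimal at each point of $P_\tau$.

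Collect these actions over all $\tau$, add one arbitrary action, and let $\widetilde\phi$ be the maximum of their affine functions. If $g=\phi-\widetilde\phi$ lies in $(\tau,2\tau]$ at $p$, then $p\notin P_\tau$. The maximizing actions for $\phi$ and $\widetilde\phi$ at $p$ consequently have gradients within $\gamma$. Thus $|\nabla g|\le\gamma$ almost everywhere on $\{g>\delta\}$, and $\max\{g,\delta\}$ is $\gamma$-Lipschitz. Hence

$$|g(p)-g(q)|\le\delta+\gamma|p-q|.$$

Round the coefficients of the selected functions to accuracy $c\delta$. There are $\exp(\widetilde O(M))$ possible results. Their negated maxima form the cover, after adjusting $\delta$ by a constant. ∎

*Proof of the upper bound in Theorem 1.3.* Suppose $M\ge1$ $r$-splits of gain at least $\varepsilon$ are shattered. Every threshold is at most $r\sqrt K$, so $r\ge\varepsilon/\sqrt K$. Apply Lemma 2.2 and Proposition 3.2 with $\delta=\varepsilon/3$ and $\gamma=\min\{1,\varepsilon/(3r)\}$. This gives $M=\widetilde O(r^2\varepsilon^{-2-\alpha})$, and so

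$$\mathrm{dec}_\varepsilon(\mathcal L_m)=\widetilde O(\varepsilon^{-2-\alpha}).$$

The standard cover of Lipschitz functions [KT59] gives $\log\mathcal N(\mathcal L_m\circ\mathcal H,u)\le O(u^{-m})+\log N$. Therefore

$$\mathrm{ent}_\varepsilon(\mathcal L_m\circ\mathcal H)\lesssim\varepsilon^{-m}+\varepsilon^{-2}\log2N.\tag{3.6}$$

Apply Theorem 3.1 and (2.1), and rescale $\varepsilon$. ∎

*Proof of Theorem 1.4(a).* Following [ROK26], turn a base prediction $q$ into a uniform draw from $(1-\varepsilon)q+\varepsilon\Delta_K$. We use three facts from that paper about the resulting smoothed decision weights $\bar w_\ell(q)\in[-2,2]^K$.

1. The reported Decision OI error is at most $\sup_\ell|\mathbb EX_{\bar w_\ell}|+2\varepsilon$, and the multiaccuracy error increases by at most $2\varepsilon$ (Lemmas 3.4 and 3.5 there).
2. Each coordinate of $\bar w_\ell(q)$ is $(K-1)/\varepsilon$ times a difference of averages of $L_\ell$ over two facets of the small simplex (Appendix A.1 there).
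3. The weights have $u$-covers of logarithmic size $\widetilde O(u^{-1}(\varepsilon u)^{-(K-2)/2})$ (Lemma 3.11 there).

By the second fact, two losses sharing an element of an $(\varepsilon u,u)$-cover have weights within $O(u)$. Proposition 3.2 thus gives $u$-covers of logarithmic size $\widetilde O(u^{-m}\varepsilon^{-\alpha})$. The class of weights has $\mathrm{ent}_\varepsilon=\widetilde O(\varepsilon^{-\max\{2,m\}-\alpha})$.

Apply (3.1) to these weights and to $\mathcal L_m\circ\mathcal H$, and then use the first fact, (3.6), and (2.1). For $m\ge K-1$, the third fact gives the exponent $\max\{m,(K+2)/2\}$ instead. The matching lower bounds follow from Section 4.2, since a $0$-response is an $\varepsilon$-response. ∎

## 4 Lower bounds

### 4.1 Every loss class

The $\Omega(\varepsilon^{-2}\log2N)$ term of Theorem 1.2 is the known lower bound for multiaccuracy alone [GT26; LNR26]. The other term follows from the next theorem by rescaling $\varepsilon$.

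**Theorem 4.1.** *Suppose $\mathcal L$ shatters $M$ $r$-splits of gain at least $\varepsilon$. There is a single test $g$ on $M$ contexts such that every learner using $n\le M/r^2$ samples and returning $\eta$-responses has, on some distribution,*

$$\mathbb E[\mathrm{DecOI}+\mathrm{MA}_{\{g\}}]+\eta\gtrsim\varepsilon/\log(1/\varepsilon).$$

*Proof.* Discard indices of weight zero. Since $\|z_{i,a}-q_i\|_1\le1$, we may assume all thresholds lie in $[-1,1]$. Let $\Lambda=C\log(1/\varepsilon)$ for a large constant $C$.

*Hard distribution.* Draw the hidden indices $\sigma_i\sim\pi_i$ independently. Contexts are uniform on $[M]$, with label distributions

$$p^*(i)=q_i+(z_{i,\sigma_i}-q_i)/\Lambda.$$

Let $\ell_\tau$ realize the pattern $\tau$. Let $g(i)$ be the average, over $\tau\sim\prod_i\pi_i$, of an optimal loss vector for $\ell_\tau$ at $q_i$. Then

$$\mathbb E_\tau L_{\ell_\tau}(p)\le\langle g(i),p\rangle\quad\text{for all }p,\qquad\text{with equality at }p=q_i.\tag{4.1}$$

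*The posterior stays close to the prior.* Given the sample $S$, the $\sigma_i$ are independent. Write their posterior probabilities as $\pi_{i,a}\varrho_{i,a}$. Call $i$ *good* if every $\varrho_{i,a}$ lies in $[1/2,3/2]$.

Consider the log-likelihood ratio of alternative $a$ against $q_i$, using the labels observed at $i$. Under any $\sigma$, it is a sum of $n$ independent terms of size $O(1/\Lambda)$. Its mean and variance are both $O(nr^2/(M\Lambda^2))=O(\Lambda^{-2})$.

By Bernstein's inequality, its absolute value exceeds $1/10$ with probability at most $2e^{-c\Lambda}$. Under every $\sigma$, a given $i$ is therefore bad with probability at most $\beta:=\varepsilon/(12\Lambda)$.

*Choosing the loss.* Generate $S$ and the learner's output first. Then draw $\tau\sim\prod_i\pi_i$ independently, and generate $\sigma$ as follows.

- For good $i$, put $\lambda_{i,a}=\varrho_{i,a}-1/2$. With probability $\lambda_{i,\tau_i}$ set $\sigma_i=\tau_i$. Otherwise draw $\sigma_i$ afresh from $\pi_i$.
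- For bad $i$, put $\lambda_{i,a}=0$ and draw $\sigma_i$ from its posterior.

In the good case $\sum_a\pi_{i,a}\lambda_{i,a}=1/2$, so $\Pr[\sigma_i=a\mid S]=\pi_{i,a}\varrho_{i,a}$. Thus $\sigma$, the sample, and the output have the correct joint law.

For good $i$,

$$\mathbb E[p^*(i)\mid S,\tau]=q_i+\frac{\lambda_{i,\tau_i}}\Lambda(z_{i,\tau_i}-q_i).$$

By concavity, any response for $\ell_\tau$ has conditional expected loss at least $L_{\ell_\tau}(q_i)+\lambda_{i,\tau_i}\theta_{i,\tau_i}/\Lambda$. For bad $i$ it has loss at least $L_{\ell_\tau}(q_i)-2$. Moreover,

$$\mathbb E_S\lambda_{i,a}=\Pr[i\text{ good}\mid\sigma_i=a]-\tfrac12\Pr[i\text{ good}]$$

is within $\beta$ of $1/2$. Since $\tau$ is independent of $S$, the expected realized loss at $i$ is at least

$$\langle g(i),q_i\rangle+\frac\varepsilon{2\Lambda}-3\beta.$$

The forecast is also independent of $\tau$. By (4.1), the expected forecast loss at $i$ is at most $\mathbb E\langle g(i),p(i)\rangle+\eta$. Averaging over contexts gives

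$$\mathbb E\,\mathrm{DecOI}+\eta\ge\frac\varepsilon{4\Lambda}-\mathbb E\langle g(i),p(i)-q_i\rangle.$$

Because $\mathbb Ep^*(i)=q_i$, the subtracted term is at most $\mathbb E\,\mathrm{MA}_{\{g\}}$. The claim holds on average over $\sigma$, and hence for some $\sigma$. ∎

### 4.2 Lipschitz losses

We use the following result of [ROK26, Lemma 4.1].

**Lemma 4.2 (Sign decoding).** *Suppose independent fair signs select one of two label distributions at each of $M$ contexts. Recovering the signs with at most $M/4$ errors in expectation requires at least $M/2$ samples. It requires $\Omega(M/\beta^2)$ samples if each pair of distributions is within distance $O(\beta)$ and its average gives every label probability at least $1/(2K)$.*

We also use their extension of a loss from a finite action set $A_0$. If the loss is $C$-Lipschitz on $A_0$, set

$$\ell(a,y)=\min_{a'\in A_0}\{\ell(a',y)+3C|a-a'|\}.\tag{4.2}$$

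This is a $3C$-Lipschitz extension. If $a_\star\in A_0$ is nearest to $a$, then $|a'-a_\star|\le2|a-a'|$, so $\ell(a,y)\ge\ell(a_\star,y)$ for every $y$. We may therefore assume that responses use only $A_0$.

#### 4.2.1 Proof of the $\varepsilon^{-(2+\alpha)}$ lower bound

**Hard distribution.** Let $d=K-2$. For $k\le d$, put

$$R_k=\beta^{-2^{-\lceil k/m\rceil}},\qquad\lambda_k=\beta R_k^2.$$

We take $\beta$ such that every $R_k$ is an integer. Such values occur within a constant factor of any small number.

Contexts are uniform on the grid with $x_k\in\{0,1/R_k,\dots,1-1/R_k\}$. There are $M=\beta^{-\alpha}$ of them. At context $x$, label $k+1$ has probability $\bar x_k=(1+x_k)/(2K)$. Labels $0$ and $1$ share the remaining mass, with

$$p_1^*(x)-p_0^*(x)=2\beta\sigma(x)$$

for a hidden sign $\sigma(x)$.

**The benchmark.** Define $h(x)\in[0,1/7]^m$ by

$$h(x)_c=\sum_{k\equiv c\ (\mathrm{mod}\ m)}8^{-\lceil k/m\rceil}\lambda_kx_k.$$

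Suppose $k$ is the first index in a residue class at which $x$ and $x'$ differ. Then $\lambda_k|x_k-x'_k|\ge\beta R_k$, which is at least every later $\lambda_{k'}$ in that class. The $k$-th term thus dominates the difference, and

$$|h(x)-h(x')|\gtrsim\sum_k\lambda_k|x_k-x'_k|.\tag{4.3}$$

**Hard losses.** Let $\chi(y)=\mathbf 1_{y=1}-\mathbf 1_{y=0}$. Obtain a decoy $a(x)$ by adding $1/2+\sigma(x)/4$ to the first coordinate of $h(x)$. Define

$$\ell(h(x),y)=16K^2\sum_k\lambda_k(\bar x_k-\mathbf 1_{y=k+1})^2,$$

$$\ell(a(x),y)=\ell(h(x),y)+\sigma(x)\chi(y)-\beta.$$

These actions lie in three clusters at mutual distance at least $1/10$. By (4.3), the loss is $O(1)$-Lipschitz within each cluster. Extend it by (4.2). Then $\ell/C_0\in\mathcal L_m$ for a constant $C_0$ independent of $\beta$. Choose $\beta\asymp\varepsilon$ with $\beta\ge8C_0\varepsilon$.

**Recovering the signs.** Under $p^*(x)$, the excess loss over $h(x)$ is exactly $\beta$ for $a(x)$. For $x'\ne x$, it is at least $4\beta$ for $h(x')$ and at least $4\beta-3\beta$ for $a(x')$. So every other designated action costs at least $\beta$ more than $h(x)$.

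Suppose a forecast has $\sigma(x)(p_1-p_0)\le0$. Under this forecast, $a(x)$ beats $h(x)$ by at least $\beta$. An $\varepsilon$-response for $\ell/C_0$ therefore plays $h(x)$ with probability at most $1/2$. Its true excess loss is at least $\beta/(2C_0)\ge4\varepsilon$.

Excess losses are nonnegative at every context. Expected error at most $\varepsilon$ thus means that the sign of $p_1-p_0$ makes at most $M/4$ errors in expectation. Lemma 4.2 gives $n\gtrsim M/\beta^2\asymp\varepsilon^{-2-\alpha}$. ∎

#### 4.2.2 The remaining terms

The $\varepsilon^{-m}$ term adapts the first construction of [ROK26] to approximate responses. Let $\beta=128\varepsilon$. Take a $\beta$-separated set of $\Theta(\varepsilon^{-m})$ points in the cube. Reserve two of them, and use the rest as equally likely contexts with hidden labels $\sigma(x)\in\{0,1\}$. The benchmark is the identity.

Extend $\sigma$ to a $(1/\beta)$-Lipschitz function $f:[0,1]^m\to[0,1]$ that takes the values $0$ and $1$ at the reserved points. Use

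$$\ell(a,y)=\tfrac\beta2\big(f(a)-\mathbf 1_{y\ne0}\big)^2.$$

The benchmark has zero loss. Since $f$ is onto, every $\varepsilon$-response satisfies $\mathbb E(f(a)-(1-p_0))^2\le1/16$. If rounding $1-p_0$ gives the wrong label, the triangle inequality in $L^2$ shows that the response has loss at least $\beta/32=4\varepsilon$. Lemma 4.2 gives $n\gtrsim\varepsilon^{-m}$.

Finally, $\Omega(\varepsilon^{-2}\log N)$ is the usual agnostic learning bound for the single loss $|a_1-\mathbf 1_{y=1}|$; see [ROK26, Theorem 4.6]. This completes the proof of Theorem 1.3. ∎

### 4.3 Exact best responses

*Proof of Theorem 1.4(b).* Let $R=\lfloor c\,\varepsilon^{-2m/(d+2m)}\rfloor$ for a small constant $c$. Since $d\ge2m$, we have $R^2\varepsilon\le c^2$.

Use the contexts and the probabilities $\bar x_k$ of Section 4.2.1, now with every $R_k=R$ and $M=R^d$. Put all remaining mass, which is at least $2/K$, on label $1$ if $\sigma(x)=1$ and on label $0$ otherwise. The signs are independent and fair.

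Suppose a learner has expected error at most $\varepsilon$ with $n\le\varepsilon M$. Probabilities below include the signs, the sample, a fresh context, and the forecast. Put $\beta=100K\varepsilon$ and $u=4K\varepsilon$.

*Locating the forecast.* The loss $\frac12(a_1-\mathbf 1_{y=k+1})^2$, with benchmark $a_1=\bar x_k$, forces

$$\mathbb E(p_{k+1}-\bar x_k)^2\le2\varepsilon.$$

Next use the two losses $\frac12a_1(\beta\mp\chi(y))$, with benchmark $a=0$. An exact response takes $a_1=1$ whenever $\pm(p_1-p_0)>\beta$. At an unseen context the sign is still fair, so the expected loss is $\beta a_1/2$. Seen contexts have mass at most $\varepsilon$ and loss at least $-1/2$. Hence

$$\Pr[|p_1-p_0|>\beta]\le\varepsilon+6\varepsilon/\beta.$$

By Markov's inequality, for small enough $c$, the following holds with probability at least $1-1/(6K)$:

$$|p_1-p_0|\le\beta,\qquad|p_{k+1}-\bar x_k|\le\frac1{8KR}\quad(k\le d).\tag{4.4}$$

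*A decoy that wins by a tiny margin.* Let the last benchmark $h$ map the contexts injectively into a grid in $[0,1/7]^m$ with spacing $\Omega(R^{-d/m})$. Place the decoys as before, and set

$$\ell(h(x),y)=32K^2R^2u\beta\sum_k(\bar x_k-\mathbf 1_{y=k+1})^2,$$

$$\ell(a(x),y)=\ell(h(x),y)+u\big(\sigma(x)\chi(y)-2\beta\big).$$

The values and the Lipschitz constant are $O(\varepsilon^2R^{2+d/m}+\varepsilon)=O(c^2+\varepsilon)$. For small $c$, the extension (4.2) therefore belongs to $\mathcal L_m$.

Under a forecast satisfying (4.4), every other benchmark action costs at least $4u\beta$ more than $h(x)$. Every other decoy costs at least $u\beta$ more. The decoy $a(x)$ costs at least $u\beta$ less, so it is the exact best response.

Its true excess loss is at least $u(2/K-2\beta)\ge u/K$, while every action has true excess loss at least $-2u$. The expected regret is consequently at least

$$\frac uK-\frac{3u}{6K}=2\varepsilon,$$

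a contradiction. Thus $n>\varepsilon M\asymp\varepsilon^{1-2md/(d+2m)}$. ∎

## A Deferred proof from Section 3

We prove Lemma 3.5 by induction on $d$. Assume $B\ge1$. Constants may depend on $B$, $d$, and $m$. We write $\mathbb B$ for the unit ball of $\mathbb R^d$ and $\bar p$ for the first $d$ coordinates of $p$. We use the identity

$$\langle v_j-v_i,p_j-p_i\rangle=D_{ij}+D_{ji}.\tag{A.1}$$

Partition the configuration into $O(1/\gamma)$ groups so that, after permuting and reflecting coordinates, each group satisfies

$$u_{i,d+1}=\gamma,\qquad v_{i,d+1}\in[v_\star-\gamma/4,\,v_\star]$$

for a common number $v_\star$. It suffices to bound each group $I$ by $O(\gamma^{-1}\delta^{-\alpha_m(d)}\log^2(2/\delta))$. From now on we work within $I$.

### A.1 The base case

Suppose $d\le m$. Choose $\lambda_i\in[0,1/4]$ so that $\widetilde v_i=v_i+\lambda_iu_i$ has last coordinate $v_\star$. By (A.1),

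$$\langle\widetilde v_j-\widetilde v_i,p_j-p_i\rangle\ge\tfrac34(D_{ij}+D_{ji})\ge\delta.$$

Only the first $d$ coordinates contribute. Since $|a+b|^2\ge4\langle a,b\rangle$, the projections of the points $\widetilde v_i+p_i$ to $\mathbb R^d$ are $2\sqrt\delta$-separated. They are bounded, so $|I|\lesssim\delta^{-d/2}=\delta^{-\alpha_m(d)}$.

Assume from now on that $d>m$.

### A.2 Packing the gradient cells

Define the convex body

$$W_i=\{\omega\in\mathbb B:\langle\omega,\bar p_j-\bar p_i\rangle\le D_{ij}\text{ for all }j\ne i\}.$$

It contains $\rho_0\mathbb B$, where $\rho_0=\delta/(2B)$.

**Claim.** *There are a radius $\rho_i=O(1)$ of the form $2^l\rho_0$, a set $J_i\subseteq[d]$ of size $m$, and a basis $\omega_{i,1},\dots,\omega_{i,m}$ of $\mathbb R^{J_i}$ with the following properties. Writing $\Pi_i=|\det(\omega_{i,1},\dots,\omega_{i,m})|^{-1}$,*

$$\mathrm{vol}(W_i\cap\rho_i\mathbb B)\gtrsim\rho_i^{d-m}\Pi_i,\qquad|\langle\omega_{i,k},\omega\rangle|\le1\quad(\omega\in W_i\cap\mathbb R^{J_i}).\tag{A.2}$$

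*Proof.* Drop the index $i$. Let $s_1(\rho)\le\dots\le s_d(\rho)\le1$ be the semiaxes of the John ellipsoid of $W\cap\rho\mathbb B$. This body lies in the $d$-fold dilation of its John ellipsoid, so $s_m(2\rho)\ge s_m(\rho)/d$. Also $s_m(\rho_0)=\rho_0$.

For a small constant $c$, take the first $\rho=2^l\rho_0$ with $s_m(\rho)\le c\rho$. Then $\rho\le2/c$ and $s_m\ge c\rho/(2d)$. In particular,

$$\mathrm{vol}(W\cap\rho\mathbb B)\gtrsim\rho^{d-m}s_1\cdots s_m.$$

Let $o_1,\dots,o_m$ be the unit directions of the shortest axes. Since $0\in W$, we have $|\langle o_k,\omega\rangle|\le2ds_k$ on $W\cap\rho\mathbb B$.

By Cauchy–Binet, there is a set $J$ such that the matrix with rows $o_k|_J$ has determinant at least $2^{-d}$ in absolute value. Its norm is at most one, so its inverse has norm at most $2^d$. Every $\omega\in W\cap\rho\mathbb B\cap\mathbb R^J$ therefore satisfies

$$|\omega|\le2^{d+1}d\sqrt m\,c\rho<\rho.$$

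By convexity, all of $W\cap\mathbb R^J$ lies in $\rho\mathbb B$. Take $\omega_k=o_k|_J/(2ds_k)$, so that $\Pi\asymp s_1\cdots s_m$. ∎

By (A.1), the cells

$$V_i=\{v:\langle v-v_i,p_j-p_i\rangle\le D_{ij}\text{ for all }j\ne i\}$$

have disjoint interiors. For $\rho=\rho_i$, the cell $V_i$ contains

$$v_i+\tfrac12(W_i\cap\rho\mathbb B)\times\{0\}+\big[0,\tfrac12\min\{1,\rho/\gamma\}\big]u_i.$$

By (A.2), this set has volume $\gtrsim\min\{\rho,\gamma\}\rho^{d-m}\Pi_i$. It lies within $O(\rho)$ of $v_i$, and in a slab of thickness $\gamma$ that is common to all $i$.

The points $v_i$ are covered by $O(\rho^{-m})$ balls of radius $\rho$. The total available volume is therefore $O(\min\{\rho,\gamma\}\rho^{d-m})$. Summing over the possible radii gives

$$\sum_{i\in I}\Pi_i\lesssim\log(2/\delta).\tag{A.3}$$

### A.3 Moving the points onto level sets

Lift the points to $x_i=(p_i,f_i(p_i))\in\mathbb R^{d+2}$. Define the affine functions

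$$E_k(p,h)=h-f_k(p),\qquad T_k(p,h)=E_k(p,h)-\langle u_k,p-p_k\rangle.$$

Both are nonnegative at every $x_j$ and vanish at $x_k$.

Let $t\le d+3$ be the dimension of the span of the $T_k$, and fix a determinant on this span. Where all $T_k$ are positive, define the continuous function

$$\Psi(x)=\max_{k_1,\dots,k_t}\frac{|\det(T_{k_1},\dots,T_{k_t})|}{T_{k_1}(x)\cdots T_{k_t}(x)}.$$

Normalize the determinant so that the largest numerator equals one.

Choose a constant $C_0\ge1$ that bounds all $|v_k|$ and $|v_k+u_k|$. Let $Q_i$ be the convex hull of

$$0,\qquad(x_j-x_i)/D_{ij}\quad(j\ne i),\qquad(\omega,0,C_0)\quad(\omega\in\mathbb B).$$

Checking these generators shows that on $x_i+\delta Q_i$,

$$T_k\ge0\text{ and }E_k\ge0\text{ for every }k,\qquad E_i\le2C_0\delta.\tag{A.4}$$

The projection of $Q_i$ to $\mathbb R^{J_i}$ is the polar of $W_i\cap\mathbb R^{J_i}$. By (A.2), there are points $\xi_k^\pm\in Q_i$ projecting to $\pm\omega_{i,k}$. Put $\xi_0=(0,0,C_0)$ and $\vartheta=1/(8C_0)$. For $b\in[-1/2,1/2]^m$, define

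$$\xi(b)=\frac{\vartheta\delta}{2m+1}\Big(\xi_0+\sum_{k=1}^m\big[(1+b_k)\xi_k^++(1-b_k)\xi_k^-\big]\Big)\in\vartheta\delta Q_i.$$

We need two properties of $\Psi$ at these points.

*Stability.* The point $x_i+\xi(b)$ is a convex combination of $x_i$, $x_i+\delta\xi_0$, and the points $x_i+\delta\xi_k^\pm$. Its coefficients are within a factor two of those for $b=0$. By (A.4), $\Psi(x_i+\xi(b))$ is therefore within a factor $2^t$ of $\Psi_i:=\Psi(x_i+\xi(0))$.

Every $T_k$ is $O(1)$ at these points, and the term $\xi_0$ makes it $\Omega(\delta)$. Thus $1\lesssim\Psi_i\lesssim\delta^{-t}$.

*Growth toward $x_i$.* For $\xi=\xi(b)$ and $0<\lambda\le1$,

$$\Psi(x_i+\lambda\xi)\ge\frac{\Psi(x_i+\xi)}{t\,2^t\lambda}.\tag{A.5}$$

To see this, take a maximizing basis at $x=x_i+\xi$ and expand

$$\frac{T_i}{T_i(x)}=\sum_ac_a\frac{T_{k_a}}{T_{k_a}(x)}.$$

Evaluating at $x$ gives $\sum_ac_a=1$, so some $c_a\ge1/t$. Exchanging that basis element for $T_i$ loses at most a factor $t$ in the ratio defining $\Psi(x)$.

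Moving to $x_i+\lambda\xi$ multiplies $T_i$ by $\lambda$. It multiplies any other $T_k$ by at most two, because $T_k(x_i+2\xi)\ge0$. This proves (A.5).

Let $\nu_i$ be the power of two in $(2^t\Psi_i,2^{t+1}\Psi_i]$. There are $O(\log(2/\delta))$ possible values. For a small enough constant $\lambda$, the two properties give

$$\Psi(x_i+\xi(b))<\nu_i<\Psi\big(x_i+\lambda\xi(b/\lambda)\big)\qquad\big(b\in[-\lambda/2,\lambda/2]^m\big).$$

The two points in this display have the same projection to $\mathbb R^{J_i}$. The segment between them contains a point where $\Psi=\nu_i$. As $b$ varies, these projections fill a parallelepiped $Z_i$ in a bounded region, with

$$\mathrm{vol}_m(Z_i)\gtrsim\delta^m/\Pi_i.\tag{A.6}$$

### A.4 Each slice is a configuration

Fix $J$, $\nu$, and $z\in\mathbb R^J$. Let $I'$ consist of the indices with $J_i=J$, $\nu_i=\nu$, and $z\in Z_i$. For each $i\in I'$, choose a point

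$$x'_i=(p'_i,h'_i)\in x_i+\vartheta\delta Q_i$$

that projects to $z$ and has $\Psi(x'_i)=\nu$. Let $f'_i$ be the affine function with gradient $v_i$ and value $h'_i$ at $p'_i$. By (A.4), for distinct $i,j\in I'$,

$$D'_{ij}=E_i(x'_j)-E_i(x'_i)\ge(1-\vartheta)\delta-2C_0\vartheta\delta\ge\delta/2.$$

To find the new tilts, take a maximizing basis at $x'_i$ and put $T=\sum_aT_{k_a}/T_{k_a}(x'_i)$. Since $\Psi(x'_j)=\Psi(x'_i)$, the product of the $t$ summands at $x'_j$ is at least one. The AM–GM inequality gives $T(x'_j)\ge t=T(x'_i)$.

Up to a positive factor and an additive constant, $T(p,h)=h-\langle v',p\rangle$, where $v'$ is a convex combination of the vectors $v_k+u_k$. The last inequality therefore reads

$$\langle v'-v_i,p'_j-p'_i\rangle\le D'_{ij}.$$

The last coordinate of $v'-v_i$ is at least $3\gamma/4$.

All the $p'_i$ agree on the coordinates in $J$. Delete those coordinates and scale each tilt down to supremum norm $\gamma/2$. The result is an $O(1)$-bounded $(\delta/2,\gamma/2)$-configuration in $\mathbb R^{d-m+1}$. By induction,

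$$|I'|\lesssim\gamma^{-2}\delta^{-\alpha_m(d-m)}\log^2(2/\delta).$$

Integrate over $z$, sum over $J$ and $\nu$, and use (A.6). This gives

$$\sum_{i\in I}\frac1{\Pi_i}\lesssim\gamma^{-2}\delta^{-m-\alpha_m(d-m)}\log^3(2/\delta).$$

Finally, Cauchy–Schwarz, (A.3), and the identity $2\alpha_m(d)=m+\alpha_m(d-m)$ give

$$|I|\le\Big(\sum_i\Pi_i\Big)^{1/2}\Big(\sum_i\Pi_i^{-1}\Big)^{1/2}\lesssim\gamma^{-1}\delta^{-\alpha_m(d)}\log^2(2/\delta).$$

This proves Lemma 3.5. ∎
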